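# How Often Must a Learned Verifier Be Fooled? Verification and Amplification for Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned chain-of-thought verifier has to withstand generators that adapt to it. Balcan, Blum, Fragkia, Li and Sharma (2026) model this as online learning, and use their online verifiers to amplify weak generators. Their guarantees require finite Littlestone dimension, which excludes even thresholds. They leave efficient algorithms open.

We show that online learnability is not needed. As in an interactive proof, we require soundness against every generator and completeness for an honest one. We determine exactly how many soundness mistakes are unavoidable in this model. The answer is a combinatorial rank, which is finite if and only if the VC dimension is finite. We then introduce a dimension that determines the tradeoff between soundness and completeness up to logarithmic factors. One algorithm attains both results, and it accesses the class only through empirical risk minimization.

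The same dimension characterizes amplification. For every class and every search procedure, including those that backtrack, it determines the minimax rate of incorrect outputs up to a constant, and the accompanying loss in success probability up to a logarithm of the search length.

## 1 Introduction

A verifier that guides a generator changes the data it sees. The generator retries rejected steps, and it may be retrained to maximize acceptance. Accuracy on a fixed distribution does not protect against either effect.

Two responses have been studied. Balcan, Blum, Li and Sharma [BBLS25] ask for a verifier that accepts no incorrect trace, and show that learning one from a class $H$ can take $\Omega(|H|)$ examples. Balcan, Blum, Fragkia, Li and Sharma [BBFLS26] allow a budget of $k$ soundness mistakes on an arbitrary sequence of traces. They characterize the optimal total number of mistakes by a dimension $\text{SC-Ldim}(H,k)$, and convert such bounds into guarantees for verifier-guided generation.

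This dimension is infinite for thresholds, halfspaces and networks with real weights, whatever the budget. The reason is that the online model charges for rejecting any correct trace, including one built to lie arbitrarily close to the decision boundary. A proof system has no such obligation. It must reject incorrect proofs from every prover, but need only accept the honest prover's proofs. We adopt the same convention for learned verifiers.

### 1.1 Main Contributions

**Soundness against arbitrary generators.** Our learner sees labeled traces from an honest source and can sample further unlabeled ones. It then faces an adversary for an unlimited number of rounds, receiving feedback only when it is fooled.

> *(a) How many times must it be fooled, if it is to keep accepting correct honest traces?*

The answer is exactly the *soundness rank* of $H$, which is at most the VC dimension (Theorem 1).

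**An oracle-efficient tradeoff.** The first open question of [BBFLS26] asks for oracle-efficient verification, possibly at the expense of optimality.

> *(b) What is the tradeoff between soundness and completeness at a given sample size, and can it be attained efficiently?*

We introduce the *soundness-completeness VC dimension* $M=\text{SC-VCdim}(H,k)$. With $m$ examples, our algorithm is fooled $\tilde O(k)$ times in total and has completeness error $\tilde O((k+M)/m)$ at all times (Theorem 2). In our model, oracle efficiency therefore costs only logarithmic factors.

**Optimal amplification.** [BBFLS26] also ask whether their assumptions on the generator can be relaxed to allow backtracking and search.

> *(c) What is the best guarantee for a generator guided by a learned verifier?*

Any procedure that succeeds with the expert as its verifier can be reproduced with learned verifiers. The error rate is $k/(m+1)$, and the success probability drops by $\tilde O((k+M)/m)$. We prove a corresponding lower bound for every class (Theorem 3). The new dimension never exceeds $\text{SC-Ldim}(H,k)$, and can be finite when the latter is infinite.

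### 1.2 Related Work

The closest model is prediction with abstention under adversarial injections, due to Goel, Hanneke, Moran and Shetty [GHMS23]. They count mistakes on all rounds but abstentions only on i.i.d. rounds. Given the distribution, they obtain $O(d^2\log T)$ errors in $T$ rounds for VC dimension $d$. We borrow this asymmetric accounting and the use of a distribution-dependent potential. Later work [EG26, YB26, BEGNY26] treats unknown distributions, which is harder than our setting with a clean sample. Those bounds depend on the horizon and on parameters such as $d$. Ours give the tradeoff for each class, including budgets far below $d$.

Budget zero is learning with one-sided error [Nat87, Kiv95], and there our dimension is a centered star number [Han24]. For a single aggregate error rate, VC bounds with a logarithmic dependence on trace length are known [J+25, BBLS25]. They do not make the error rate smaller than the abstention rate.

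Our algorithm searches for a consistent verifier that rejects as many unlabeled traces as possible. This step is familiar from positive-unlabeled learning [LLYL02] and transductive abstention [GKKM20, KK21]. Our dimension is an asymmetric relative of pseudo-cubes [DS14], analyzed through one-inclusion graphs [HLW94]. The soundness rank is a one-sided analogue of the dp-rank of model theory [She14]. We pass from steps to traces by random isolation, as in [VV86].

### 1.3 Structure of the Paper

Section 2 states the model and results. Section 3 develops the combinatorics. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 lists open questions.

## 2 Technical Overview

### 2.1 Formal Definitions

**Steps, traces and verifiers.** Let $Z$ be a set of *steps*, each including its context. In [BBFLS26], a step is a pair $(x,\tau_{1:\ell})$ of a problem and a prefix. Fix a class $H\subseteq\{\text{yes},\text{no}\}^Z$ of VC dimension $d$, containing an unknown expert $h^*$.

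A *trace* is a list of at most $L$ steps. A verifier *accepts* a trace if it accepts all of its steps, and otherwise *rejects* it. A trace is *correct* if $h^*$ accepts it. The empty trace $\bot$ is accepted by every verifier.

Our upper bounds cover the traces of [BBFLS26]. Our lower bounds use one-step traces. Logarithms are base two, we take $L\ge2$ in upper bounds, and we make the usual measurability assumptions.

**Verification with an honest source.** Let $P$ be any distribution over traces. The learner receives $m$ traces from $P$, each marked correct or incorrect, and may draw fresh unlabeled traces from $P$ at any time.

In each round $t=1,2,\dots$, an adversary who knows $h^*$, $P$ and the entire past submits a trace. The learner accepts or rejects it. Accepting an incorrect trace is a *soundness mistake*, and the learner is told when this happens. The *completeness error* in round $t$ is the probability, given the past, that a fresh trace from $P$ is correct and would be rejected.

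A learner is *$(K,\epsilon,\delta)$-reliable* if, for all $h^*$, $P$ and adversaries, with probability at least $1-\delta$ it makes at most $K$ soundness mistakes in total and has completeness error at most $\epsilon$ in every round.

**The oracle.** The *ERM oracle* takes traces that must be accepted, traces that must be rejected, and a list $S$. It returns a verifier in $H$ that meets the constraints and rejects as many entries of $S$ as possible, or reports that none exists. This is weighted empirical risk minimization with trace-level labels.

### 2.2 Verification against Arbitrary Generators

**Definition 1 (Soundness rank).** An *$(r,s)$-grid* consists of $r$ disjoint groups of $s$ steps such that, for every choice of one step per group, some $h\in H$ rejects the chosen steps and accepts the rest of the grid. We let $\operatorname{rank}(H)$ be the supremum of those $r\ge0$ for which $(r,s)$-grids exist for all $s$.

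In an $(r,2)$-grid, the first steps of the groups are shattered, so $\operatorname{rank}(H)\le d$. Any $rs$ shattered steps form an $(r,s)$-grid. Hence the rank is finite exactly when $d$ is.

**Theorem 1.** *Let $H$ be any class of verifiers.*

*(a) If $\operatorname{rank}(H)=r<\infty$, then for all $L$ and $\epsilon,\delta>0$ there is a sample size $m$ for which Algorithm 1, with suitable parameters, is $(r,\epsilon,\delta)$-reliable.*

*(b) For any integer $1\le r\le\operatorname{rank}(H)$, no learner is $\big(r-1,\frac1{8r^2},\frac12\big)$-reliable, whatever the sample size.*

Quantitative bounds need a finer parameter. For a finite $U\subseteq Z$, let $H|_U$ be the family of *rejected sets* $\{z\in U:h(z)=\text{no}\}$, for $h\in H$.

**Definition 2 (SC-VC dimension).** For $k\ge0$ and $M\ge1$, a *$(k,M)$-witness* is a finite set $U$ with nonempty families $\mathcal A,\mathcal B\subseteq H|_U$ such that

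1. every $A\in\mathcal A$ has at least $k+1$ elements $z$ with $A\setminus\{z\}\in\mathcal B$, and
2. for every $B\in\mathcal B$ there are at least $M$ steps $z\notin B$ with $B\cup\{z\}\in\mathcal A$.

We let $\text{SC-VCdim}(H,k)$ be the supremum of such $M$, or $0$ if there is no witness.

If the truth lies in $\mathcal A$, more than $k$ incorrect steps could each pass for correct. If it lies in $\mathcal B$, at least $M$ correct steps could each pass for incorrect.

**Theorem 2.** *Let $k\ge1$ and $\text{SC-VCdim}(H,k)\le M<\infty$. With $m$ examples and suitable parameters, Algorithm 1 is $(K,\epsilon,\delta)$-reliable for*
$$K=O\Big(k\log(mL)+\log\frac1\delta\Big),\qquad \epsilon=O\Big(\frac{(k+M)\log L\,\log(mL/\delta)}{m}\Big).$$
*It makes $O(\log(2t/\delta))$ oracle calls in round $t$.*

By Proposition 4, the choice $k=M=2d$ is always available. Remark 1 gives a converse.

**Algorithmic approach.** Draw a reference list of honest traces, and find the largest number of them that a surviving verifier can reject. Then solve the same problem with the submitted trace forced to be rejected. The submitted trace passes if the optimum goes down.

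**Proof overview.** Each soundness mistake lowers the expected optimum. By symmetry, an honest trace fails with probability about the optimum divided by the length of the list. The main task is to show that the optimum is $\tilde O(k)$, even though the class may have VC dimension much larger than $k$. We deduce this from a weighted form of Sauer's lemma.

### 2.3 Improving Weak Generators

A *search procedure* takes a problem $x\sim D$, interacts with any generators, and makes at most $n$ verifier calls, where $n\ge L$. It outputs either a nonempty trace whose steps the verifier accepted, or $\bot$ ("I don't know"). The generators may depend on the history of the interaction, and the procedure may backtrack. Let $p^*$ be its probability of outputting a nonempty trace when the verifier is $h^*$.

An *episode* is a random problem together with a random seed for the procedure and the generators. On a training episode, the learner may run the procedure and have the expert label any step that arises. For the learned system, which outputs generated steps and has no expert, define
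$$\mathrm{err}=\Pr[\text{output is incorrect}],\qquad \mathrm{loss}=p^*-\Pr[\text{output is nonempty and correct}].$$

**Theorem 3.** *Let $\text{SC-VCdim}(H,k)\le M<\infty$. For every search procedure and every $h^*\in H$:*

*(a) With $4m$ training episodes, a learner achieves*
$$\mathbb E\,\mathrm{err}\le\frac{k}{m+1},\qquad \mathbb E\,\mathrm{loss}=O\Big(\frac{(k+M)\log n}{m}\Big).$$

*(b) For $k\ge1$, both bounds hold up to a factor $O(\log(mn))$ with $6m$ episodes, three oracle calls in training and two per test problem.*

*(c) Conversely, suppose $H$ has a $(k,M)$-witness on $U$, and let $m\ge\max\{|U|,2\}$. There is a search procedure for which every learner using $m$ episodes has, for some $h^*\in H$,*
$$\mathbb E\,\mathrm{err}\ge\frac{k+1}{8m}\qquad\text{or}\qquad\mathbb E\,\mathrm{loss}\ge\frac{M}{8m}.$$

For example, take an $(\alpha,\gamma)$-good generator in the sense of [BBFLS26]: on a $\gamma$ fraction of problems, it extends each correct prefix correctly with probability at least $\alpha$. Stepwise rejection sampling with $n=L\lceil\alpha^{-1}\ln(L/\delta)\rceil$ has $p^*\ge\gamma-\delta$. Theorem 3 thus amplifies such generators for every VC class.

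**Proof overview.** We learn one verifier to guide the search and then freeze it. A second verifier decides whether to release the finished trace. The generator never sees this decision, so the second verifier faces i.i.d. data.

## 3 The SC-VC Dimension

An *edge* of $H|_U$ is a pair $(A,B)$ of its members with $A=B\cup\{z\}$ for some $z\notin B$.

We also apply these notions to lists $U$ with repeated steps, treating positions as distinct elements. A repeated step is never the element $z$ of an edge. A witness on a list therefore gives a witness on its set of distinct steps.

### 3.1 Basic Properties and Examples

Recall that $\text{SC-Ldim}(H,k)$ is the supremum of those $M$ for which $H$ shatters a binary tree in which every root-to-leaf path with at most $k$ no-edges has length at least $M$.

**Proposition 4.** *We have $d-k\le\text{SC-VCdim}(H,k)\le\text{SC-Ldim}(H,k)$. If $d<\infty$, then $\text{SC-VCdim}(H,2d)\le2d$.*

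*Proof.* For the first inequality, take a shattered set, and let $\mathcal A$ and $\mathcal B$ be its subsets of sizes $k+1$ and $k$.

For the second, we turn a $(k,M)$-witness into a tree shattered by $\mathcal A\cup\mathcal B$, by induction on $M$. Choose $B\in\mathcal B$ and $z\notin B$ with $B\cup\{z\}\in\mathcal A$, and put $z$ at the root. If $M=1$ we are done. Otherwise the sets avoiding $z$ form a $(k,M-1)$-witness, which supplies the yes-subtree. If $k=0$, the no-child is a leaf. If $k\ge1$, the sets containing $z$ form a $(k-1,M-1)$-witness, which supplies the no-subtree.

Finally, a family of VC dimension at most $d$ has at most $d$ times as many edges as members [HLW94]. In a $(2d,2d+1)$-witness, every member of $\mathcal A\cup\mathcal B$ would have more than $2d$ neighbors in that family, which is impossible. ∎

**Example (budgets far below $d$).** Let $Z$ be the disjoint union of $q\ge1$ real lines and a copy of $\mathbb N$. A verifier rejects the points below a threshold on each line, and at most $b$ points of $\mathbb N$. Then $d=q+b$, and $\text{SC-Ldim}(H,k)=\infty$ for every $k$. However, $\text{SC-VCdim}(H,b)=q$.

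The lower bound is Proposition 4. For the upper bound, take a $(b,M)$-witness and a set $B\in\mathcal B$ with the most elements in $\mathbb N$. If $B\cup\{z\}\in\mathcal A$ for a new $z\in\mathbb N$, then one of its $b+1$ removable elements lies on a line. Removing that element contradicts the choice of $B$. So $B$ extends only along the lines, in at most $q$ ways. Theorem 3 now gives error $b/(m+1)$, however large $q$ is.

### 3.2 A Weighted Sauer Lemma

**Lemma 5 (Charging).** *Let $\text{SC-VCdim}(H,k)\le M$. For every finite list $U$, each edge of $H|_U$ can be charged to one of its endpoints so that every set pays for at most $k$ edges as the larger endpoint and at most $M$ as the smaller.*

*Proof.* Take two copies of $H|_U$, and join $A$ on the left to $B$ on the right for each edge $(A,B)$. Repeatedly delete a left vertex of degree at most $k$ or a right vertex of degree at most $M$, charging it for its remaining edges. If this process stopped at a nonempty graph, that graph would be a $(k,M+1)$-witness. ∎

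Let $f_j(N)$ be the largest number of $j$-element sets in $H|_U$, over lists $U$ of length at most $N$.

**Lemma 6.** *Let $k\ge1$, $\text{SC-VCdim}(H,k)\le M$ and $\lambda=k/(k+M)$. For $N\ge1$ and $|U|\le N$,*
$$W(U):=\sum_{A\in H|_U}\lambda^{|A|}\le(2N)^{2k}.$$
*In particular, $f_j(N)\le(2N)^{2k}\lambda^{-j}$.*

*Proof.* Fix $z\in U$. Each member $B$ of $H|_{U\setminus\{z\}}$ comes from $B$, from $B\cup\{z\}$, or from both. Since $\lambda\le1$, only the last case contributes more to $W(U)$ than to $W(U\setminus\{z\})$, and the excess is $\lambda^{|B|+1}$. Summing over $z$ and applying Lemma 5,
$$\sum_{z\in U}\big(W(U)-W(U\setminus\{z\})\big)\le\sum_{\text{edges }(A,B)}\lambda^{|A|}\le(k+M\lambda)\,W(U)\le2k\,W(U).$$
So some $z$ has $W(U\setminus\{z\})\ge(1-2k/|U|)\,W(U)$. Lists of length at most $2k$ have $W\le2^{2k}$. For longer lists, iterating gives $W(U)\le2^{2k}\binom{|U|}{2k}\le(2N)^{2k}$. ∎

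### 3.3 From Steps to Traces

Let $J=\lceil\log L\rceil+1$ and $p=1/(6J)$. To *thin* a trace, choose $i\in\{1,\dots,J\}$ uniformly and keep each position independently with probability $2^{-i}$. A set of positions is *isolated* if exactly one of them is kept.

Every nonempty set is isolated with probability at least $p$. Indeed, if it has size $c$, then $i=\lceil\log c\rceil+1$ gives $y=c2^{-i}\in(\frac14,\frac12]$. For this $i$, isolation has probability $y(1-2^{-i})^{c-1}\ge y(1-y)>\frac16$.

For $V\subseteq H$ and a list $S$ of traces, define
$$\operatorname{score}(V,S)=\max_{h\in V}\ \#\{\text{entries of }S\text{ that }h\text{ rejects}\},$$
with $\operatorname{score}(\emptyset,S)=-\infty$. Let $S^+$ be $S$ with every incorrect trace replaced by $\bot$.

**Lemma 7.** *Let $T\sim P^m$ and $S\sim P^u$ be independent, with $u\le m$. Let $V_0$ be the set of verifiers accepting every correct trace of $T$. For all $j\ge1$,*
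$$\Pr[\operatorname{score}(V_0,S^+)\ge j]\le\Big(\frac{u}{pm}\Big)^jf_j(2mL).$$

*Proof.* We may assume $j\le u$. In a list of $m+j$ traces, call a set of $j$ entries *exact* if some verifier rejects these entries and no others. Fix one such verifier for each exact set.

Thin all the traces independently, and let $U$ be the list of kept positions. For each exact set, with probability at least $p^j$ its verifier rejects exactly one kept position in each of its $j$ traces. This produces a $j$-element member of $H|_U$, and different exact sets produce different members. Taking expectations, there are at most $p^{-j}f_j(2mL)$ exact sets.

If the score is at least $j$, then some $j$ entries of $S^+$ are exact in the list formed by these entries and $T^+$. For a fixed choice of entries, this list is i.i.d. Exchangeability and a union bound show that the probability is at most
$$\binom uj\binom{m+j}{j}^{-1}p^{-j}f_j(2mL)\le\Big(\frac u{pm}\Big)^jf_j(2mL).\qquad∎$$

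Under the assumptions of Lemma 6, the choice $u=\lfloor p\lambda m/2\rfloor$ gives
$$\Pr[\operatorname{score}(V_0,S^+)\ge j]\le(4mL)^{2k}\,2^{-j}.\tag{1}$$

## 4 Verification against Arbitrary Generators

### 4.1 The Algorithm

Write $V[\tau]=\{h\in V:h\text{ rejects }\tau\}$. A trace $\tau$ *passes the test* $(V,S)$ if
$$\operatorname{score}(V[\tau],S)<\operatorname{score}(V,S).$$
For the sets $V$ used below, a test takes two oracle calls.

**Lemma 8.** *Fix a nonempty $V$. If $\tau$ and the $u$ entries of $S$ are i.i.d., then*
$$\Pr[\tau\text{ fails }(V,S)]\le\frac{\mathbb E\operatorname{score}(V,S)+1}{u+1}.$$

*Proof.* Let $S'$ be $S$ with $\tau$ appended. The trace $\tau$ fails exactly when some maximizer for $S$ rejects it, that is, when deleting $\tau$ from $S'$ lowers the score. Fix a maximizer for $S'$. Any entry whose deletion lowers the score is rejected by this maximizer. So there are at most $\operatorname{score}(V,S')\le\operatorname{score}(V,S)+1$ such entries. The claim follows by exchangeability. ∎

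> **Algorithm 1.** *Input:* a labeled sample $T\sim P^m$, a list length $u\le m$, a tolerance $\beta\in(0,\frac12]$, and $\delta$.
>
> 1. Find $\hat h\in H$ that accepts the correct traces of $T$ and rejects the incorrect ones. Let $\tilde P$ be the law of a draw from $P$, replaced by $\bot$ if $\hat h$ rejects it.
> 2. Set $V\leftarrow V_0$, the set of verifiers accepting every correct trace of $T$.
> 3. In round $t$, given $\tau$, reject if $\hat h$ rejects $\tau$. Otherwise run $R_t=\lceil2\beta^{-2}\ln(8t^2/\delta)\rceil$ tests $(V,S)$, each with a fresh $S\sim\tilde P^u$. Accept if at most a $\beta/2$ fraction of them fail, and reject otherwise.
> 4. After a soundness mistake on $\tau$, set $V\leftarrow V[\tau]$.

Define the potential $\Phi(V)=\mathbb E_{S\sim\tilde P^u}\operatorname{score}(V,S)$. Let $\eta$ be the probability that $\hat h$ and $h^*$ disagree on whether to accept a trace from $P$.

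**Lemma 9.** *Fix $T$. In every round, the completeness error of Algorithm 1 is at most*
$$\eta+\frac2\beta\cdot\frac{\Phi(V_0)+1}{u+1}.$$
*With probability at least $1-\delta/4$, it makes at most $\Phi(V_0)/(1-\beta)$ soundness mistakes.*

*Proof.* We always have $h^*\in V\subseteq V_0$, so $0\le\Phi(V)\le\Phi(V_0)$.

A correct honest trace is rejected either by $\hat h$ or by the tests. The first event has probability at most $\eta$. For the second, apply Lemma 8 to $\tilde P$, and then Markov's inequality to the fraction of failed tests.

Suppose the trace submitted in round $t$ fails a random test with probability more than $\beta$. By Hoeffding's inequality, it is accepted with probability at most $e^{-R_t\beta^2/2}\le\delta/(8t^2)$. So with probability at least $1-\delta/4$, every trace that is ever accepted passes a random test with probability at least $1-\beta$. Replacing $V$ by $V[\tau]$ never raises a score, and lowers it by at least one whenever $\tau$ passes. Each soundness mistake therefore lowers $\Phi$ by at least $1-\beta$. ∎

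The learner can estimate $\Phi(V)$ by sampling. It can thus bound its future soundness mistakes without knowing any dimension of $H$.

### 4.2 Upper Bounds

By Sauer's lemma, $H$ induces at most $(2mL+1)^d$ acceptance patterns on $2m$ traces. The standard bound for consistent hypotheses [BEHW89] then gives, with probability at least $1-\delta/4$,
$$\eta=O\Big(\frac{d\log(mL)+\log(2/\delta)}m\Big).\tag{2}$$
A list from $\tilde P^u$ contains at most $\eta u$ incorrect traces in expectation, and replacing a trace by $\bot$ cannot raise a score. Hence
$$\Phi(V_0)\le\eta u+\mathbb E_{S}[Y],\qquad\text{where } Y=\operatorname{score}(V_0,S^+)\text{ and }S\sim P^u.\tag{3}$$

*Proof of Theorem 2.* Take $\beta=\frac12$ and $u=\lfloor p\lambda m/2\rfloor$. Put $j_0=\lceil2k\log(4mL)+\log(2/\delta)\rceil$. By (1),
$$\mathbb E_{T,S}\max\{Y-j_0,0\}=\sum_{j>j_0}\Pr[Y\ge j]\le\delta/2.$$
By Markov's inequality, $\mathbb E_S[Y]\le j_0+1$ with probability at least $1-\delta/2$ over $T$.

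Proposition 4 gives $d\le k+M$, so $\lambda d\le k$. Together with (2) and (3), this yields
$$\Phi(V_0)=O\big(k\log(mL)+\log(1/\delta)\big).$$
Now apply Lemma 9, using $u+1\ge p\lambda m/2$. The three failure probabilities sum to $\delta$. ∎

*Proof of Theorem 1(a).* Let $j=r+1$. For some $s\ge2$ there is no $(j,s)$-grid.

For any list $U$, view the $j$-element members of $H|_U$ as a $j$-uniform hypergraph. A complete $j$-partite subhypergraph with parts of size $s$ would be a $(j,s)$-grid. (Its positions hold distinct steps, since any two are separated by some verifier.) By a theorem of Erdős [Erd64], a $j$-uniform hypergraph on $N$ vertices with no such subhypergraph has $O(N^{j-1/s^{j-1}})$ edges. Hence $f_j(N)=o(N^j)$. For fixed $u$ and $L$, Lemma 7 shows that $\Pr[Y>r]\to0$ as $m\to\infty$, uniformly in $P$ and $h^*$.

Set $\beta=1/(2r+2)$, and choose $u$ with $\frac2\beta\cdot\frac{r+2}{u+1}\le\frac\epsilon2$. By (2) and Markov's inequality, for large enough $m$ the following hold together with probability at least $1-3\delta/4$:
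$$\eta\le\epsilon/2,\qquad \eta u\le\tfrac18,\qquad u\Pr_S[Y>r]\le\tfrac18.$$
Since $Y\le u$, inequality (3) then gives $\Phi(V_0)\le r+\frac14$. By Lemma 9, the completeness error is at most $\epsilon$. Except with further probability $\delta/4$, the number of soundness mistakes is at most $(r+\frac14)/(1-\beta)<r+1$. ∎

### 4.3 The Lower Bound

*Proof of Theorem 1(b).* Fix a learner with sample size $m$, and let $\epsilon=1/(8r^2)$. Take an $(r,s)$-grid with $s\ge2m$, and let $P$ be uniform on its steps. Choose $z_i$ uniformly and independently from group $i$, and let $h^*$ reject exactly these steps of the grid. The adversary submits $z_1,\dots,z_r$ in order.

Let $q_i(z)$ be the probability that the learner would reject $z$ in round $i$, given its view before that round. Let $E_i$ be the event that the sum of $q_i$ over group $i$ is at most $\epsilon rs+1$. This event is determined by the view, and it holds whenever the completeness error in round $i$ is at most $\epsilon$.

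The step $z_i$ appears in the labeled sample with probability at most $m/s$. If it does not, then given the view it is uniform on at least $s/2$ steps of its group. Therefore
$$\Pr[E_i\text{ holds and }z_i\text{ is rejected}]\le\frac ms+\frac{2(\epsilon rs+1)}s.$$
If the learner keeps its completeness error at most $\epsilon$ and makes fewer than $r$ soundness mistakes, one of these $r$ events occurs. Their total probability tends to at most $2\epsilon r^2=\frac14$ as $s\to\infty$. So for large $s$ and some $h^*$, the guarantee holds with probability less than $\frac12$. ∎

## 5 Improving Weak Generators

### 5.1 Learning a Guide

Run the procedure with the expert on three independent batches of $m$ episodes. For each batch, find a verifier in $H$ that agrees with all recorded verdicts. The *guide* is the stepwise majority of these three verifiers.

For $h\in H$, let $E_h$ be the set of episodes on which $h$ disagrees with some verdict of the expert-guided run. On $N$ episodes, membership in $E_h$ depends on the values of $h$ at no more than $Nn$ fixed steps. By Sauer's lemma, the class $\{E_h\}$ has VC dimension $O(d\log n)$. Each learned verifier gives an empirical risk minimizer in this class for the target $E_{h^*}=\emptyset$.

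Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [AHLZ24] prove the following. In realizable classification with VC dimension $d'$, the majority of three empirical risk minimizers, trained on independent samples of size $m$, has expected error $O(d'/m)$. Thus the probability $\xi$ that an episode lies in at least two of our three sets satisfies
$$\mathbb E\,\xi=O\Big(\frac{d\log n}m\Big)=O\Big(\frac{(k+M)\log n}m\Big).\tag{4}$$
On every other episode, the guide reproduces the expert's run.

Freeze the guide, and let $P$ be the distribution of the procedure's output under it. A draw from $P$ is incorrect with probability at most $\xi$. It is nonempty and correct with probability at least $p^*-\xi$. It remains to decide which outputs to release and which to replace by $\bot$.

### 5.2 Deciding What to Release

*Proof of Theorem 3(a).* Draw $m$ traces from $P$ and have the expert label all of their steps. Insert the test trace at a uniformly random position $i$, forming a list $\tau_1,\dots,\tau_{m+1}$. For every set $U$ of positions within these traces, fix a charging as in Lemma 5, without reference to $i$ or to the labels.

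The learner can carry out the following experiment.

1. Thin the traces independently. For each incorrect trace other than $\tau_i$, condition on its set of incorrect positions being isolated.
2. Let $U$ be the set of kept positions, and let $B$ consist of the incorrect kept positions outside $\tau_i$.
3. Raise an *alarm* if $B\notin H|_U$, or if $B$ pays for an edge $(B\cup\{z\},B)$ with $z$ in $\tau_i$.

Let $a_i$ be the probability of an alarm. The learner withholds $\tau_i$ with probability $\min\{1,a_i/p\}$.

For the analysis, fix the list. Its entries are i.i.d., so $i$ is still uniform. Let $\mu$ be the law of $U$ when *every* incorrect trace is conditioned on isolation. Let $A_U\in H|_U$ be the set of all incorrect positions in $U$. Neither $\mu$ nor $A_U$ depends on $i$.

*Correct traces.* If $\tau_i$ is correct, the experiment has $U\sim\mu$ and $B=A_U$. The set $A_U$ pays for at most $M$ edges as the smaller endpoint. Hence the sum of $a_i$ over correct traces is at most $M$. The probability that the test trace is correct and withheld is therefore at most $M/(p(m+1))$. With (4), this bounds the loss.

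*Incorrect traces.* If $\tau_i$ is incorrect, its incorrect positions are isolated with probability at least $p$. Conditioned on this, $U\sim\mu$. Thus $a_i/p\ge\Pr_\mu[\text{alarm for }i]$, and $\tau_i$ is released with probability at most $\Pr_\mu[\text{no alarm for }i]$.

Under $\mu$ we have $A_U=B\cup\{z\}$ for a single $z$ in $\tau_i$. If there is no alarm, then $(A_U,B)$ is an edge and $A_U$ pays for it. For each $U$, this happens for at most $k$ indices $i$. Averaging over $i$ gives $\mathbb E\,\mathrm{err}\le k/(m+1)$. ∎

*Proof of Theorem 3(b).* Let $u=\lfloor p\lambda m/2\rfloor$. Draw $T\sim P^m$ and $S\sim P^u$, and define $V_0$ as in Lemma 7. By (1), (4) and $\lambda(k+M)=k$,
$$\sigma:=\mathbb E\operatorname{score}(V_0,S)\le u\,\mathbb E\,\xi+2k\log(4mL)+2=O(k\log(mn)).$$
Draw further labeled traces $\tau_1,\dots,\tau_m$ from $P$. Let $V_t$ consist of the members of $V_0$ that reject every incorrect trace among $\tau_1,\dots,\tau_t$. Choose $t\in\{0,\dots,m-1\}$ uniformly, and release an output if it passes $(V_t,S)$.

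If $\tau_{t+1}$ is incorrect and passes $(V_t,S)$, then $\operatorname{score}(V_{t+1},S)\le\operatorname{score}(V_t,S)-1$. These scores are nonincreasing and nonnegative, and $\tau_{t+1}$ is distributed as a test trace. Hence $\mathbb E\,\mathrm{err}\le\sigma/m$.

Given the guide, $V_t$ is independent of $S$. Lemma 8 therefore gives
$$\mathbb E\,\mathrm{loss}\le\mathbb E\,\xi+\frac{\sigma+1}{u+1}=O\Big(\frac{(k+M)\log n\,\log(mn)}m\Big).\qquad∎$$

### 5.3 A Lower Bound for Every Class

*Proof of Theorem 3(c).* Let $(U,\mathcal A,\mathcal B)$ be the witness. For each $z\in U$, create a problem of probability $1/m$ on which the generator proposes only $z$. The procedure outputs $z$ if it is accepted. On the remaining probability mass it outputs $\bot$. None of this depends on $h^*$.

Let $E$ be the set of edges $(A,B)$ with $A\in\mathcal A$ and $B\in\mathcal B$. Then $|E|\ge(k+1)|\mathcal A|$ and $|E|\ge M|\mathcal B|$.

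Consider an edge $e=(B\cup\{z\},B)$ in $E$. With probability $(1-1/m)^m\ge\frac14$, no training episode contains $z$. On this event, the learner has the same view whether the rejected set of $h^*$ is $B\cup\{z\}$ or $B$. Let $w_e$ be the conditional probability that the learned system outputs $z$ on that problem. The problem contributes at least $w_e/(4m)$ to the expected error in the first case, and at least $(1-w_e)/(4m)$ to the expected loss in the second. All other contributions are nonnegative.

If $\sum_ew_e\ge|E|/2$, then for some $A\in\mathcal A$ the sum of $w_e$ over its edges is at least $(k+1)/2$. Otherwise, for some $B\in\mathcal B$ the sum of $1-w_e$ over its edges is at least $M/2$. Choose $h^*$ with the corresponding rejected set. ∎

**Remark 1 (Converse to Theorem 2).** Suppose a learner with $m$ examples is $(K,\epsilon,\frac1{32m})$-reliable. Submit $m$ further traces from $P$ and stop it at a uniformly random round. On the procedure above, this gives a learner with $2m$ episodes, expected error at most $\frac Km+\frac1{32m}$, and expected loss at most $\epsilon+\frac1{32m}$. Unlabeled samples do not help there, since the problem distribution does not depend on $h^*$. So if $H$ has a $(k,M)$-witness on at most $2m$ steps, then $K\ge k/16$ or $\epsilon\ge M/(32m)$.

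**Remark 2 (Generators trained against the verifier).** Run Algorithm 1 with $P$ equal to the output distribution under the frozen guide. On each fresh problem, let an untrusted generator submit a trace first, and fall back on the guided procedure if that trace is rejected. With the probability stated in Theorem 2, at most $K$ incorrect traces are ever released, however the untrusted generator is retrained. The probability of giving no answer stays at most $1-p^*+\xi+\epsilon$.

## 6 Conclusions and Future Research

Once completeness is required only for an honest source, a bounded number of soundness mistakes against arbitrary generators is achievable exactly for VC classes. The optimal number is the soundness rank. The SC-VC dimension governs the quantitative tradeoff for both verification and amplification, and an ERM oracle attains it up to logarithmic factors.

**Open questions.** Our results assume that the expert lies in $H$, and Algorithm 1 needs its soundness mistakes to be reported. Noisy or missing reports would require a different analysis. Our efficiency guarantees are relative to the oracle, and we do not know whether it suffices for the exact error bound of Theorem 3(a). We also do not know whether the factor $\log n$ in that theorem's loss bound is necessary. Finally, Algorithm 1 draws fresh unlabeled traces in every round. It would be useful to know how small a fixed pool can replace them.
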